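# THE BOUNDARY OF CONSISTENCY FOR PENALIZED MARKOV ORDER ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Csiszár and Shields proved that the BIC estimator of the order of a Markov chain on $m$ letters is strongly consistent with no prior bound on the order. We consider penalties that are arbitrary functions of the sample size $n$ and the order $k$, and find an explicit function of both variables that separates the consistent penalties from the inconsistent ones. The charge per parameter need not grow with $n$: the penalty $c\,m^k(m-1)+bk\log\log n$ is consistent if $b>1$ and $c>c_m$, and inconsistent if $b<1$ or $c<c_m$, for an explicit $c_m\in(1/2,1)$. We also prove a finite-sample consistency theorem for penalties that charge only for blocks present in the sample. It holds uniformly over all alphabets, orders and chains, irreducible or not.

**1. Introduction.** Let $A$ be an alphabet of size $2\le m<\infty$. We write $x_i^j$ for $x_i,\dots,x_j$, and $\mathscr M_k$ for the class of $A$-valued processes $Q$ of the form

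$$Q(x_1^n)=Q(x_1^k)\prod_{i=k+1}^nQ(x_i|x_{i-k}^{i-1}),\qquad n\ge k.$$

Thus $\mathscr M_0$ consists of the i.i.d. processes, and the transition matrices of $\mathscr M_k$ have $d_k=m^k(m-1)$ free parameters. As in [5], the *order* of a process is the least $k_0$ such that the process belongs to $\mathscr M_{k_0}$ after finitely many initial terms are deleted. A process in $\mathscr M_k$ is *irreducible* if its $k$-blocks of positive probability communicate. Logarithms are natural, and $\ell_n=\log\log n$.

Let $\mathrm{ML}_k=\mathrm{ML}_k(x_1^n)$ be the maximum of $Q(x_1^n)$ over $\mathscr M_k$. A penalty function defines the order estimator

$$\hat k_n=\arg\min_{0\le k<n}\big(-\log \mathrm{ML}_k+\mathrm{pen}(n,k)\big),$$

with ties broken arbitrarily. We call the penalty *consistent* if, for every irreducible process, $\hat k_n$ equals the order eventually almost surely. The main theorem of Csiszár and Shields [5] is that the BIC penalty $\frac12d_k\log n$ is consistent, and they ask whether smaller penalties will do. Our principal result locates the boundary between the consistent and the inconsistent penalties, without assuming that the penalty factors into a function of $k$ and a function of $n$.

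For a Poisson variable $Y$ of mean $\lambda$, let $\varphi(\lambda)=E[Y\log(Y/\lambda)]$, and put

$$\psi(\lambda)=m\varphi(\lambda/m)-\varphi(\lambda),\qquad W(n,k)=m^k\psi(n/m^k).$$

The boundary is

$$B(n,k)=\min_{0<\theta<1}\frac{\ell_n-W(n,k)\log(1-\theta)}{\theta}.\tag{1.1}$$

Equivalently, $B$ is the root greater than $W$ of $B-W-W\log(B/W)=\ell_n$. It is asymptotic to $\ell_n$ when $m^k\ll\ell_n$, to $d_k/2$ when $\ell_n\ll m^k\ll n$, and to $n\log m$ when $m^k\gg n$. A nonrandom penalty is compared with it through the numbers

$$\rho_j=\liminf_{n\to\infty}\ \min_{j<k<n}\frac{\mathrm{pen}(n,k)-\mathrm{pen}(n,j)}{B(n,k)}.$$

**THE CONSISTENCY THEOREM.** *Suppose that $\mathrm{pen}(n,k)=o(n)$ for each fixed $k$, and that $\rho_{k_0}>1$. Then for any irreducible process of order $k_0$, $\hat k_n=k_0$ eventually almost surely.*

For BIC every $\rho_j$ is infinite, so this contains the theorem of [5]. Under mild regularity conditions there is a converse.

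**THE INCONSISTENCY THEOREM.** *Suppose that $\mathrm{pen}(n,k)-\mathrm{pen}(n,j)$ is nondecreasing in $n$ for every $k>j$, and that $\mathrm{pen}(n,j)-\mathrm{pen}(n,0)=O(n^\gamma)$ for some $\gamma<1$. If $\rho_j<1$, there is an irreducible process, of order $j$ or $0$, for which almost surely $\hat k_n$ differs from the order infinitely often.*

The critical case $\rho_j=1$ is not decided here. The two theorems show that dimension and sample size can be paid for additively, and they give the exact price of each. Let $c_m=\max_\lambda\psi(\lambda)/(m-1)$. We show in the Appendix that $1/2<c_m<1$; numerically, $c_2\approx0.61$.

**COROLLARY.** *For $b,c>0$, the penalty $c\,d_k+bk\log\log n$ is consistent if $b>1$ and $c>c_m$, and is inconsistent if $b<1$ or $c<c_m$. If $b>1$ and $c>1/2$, it recovers the order, eventually almost surely, of every irreducible process other than the uniform i.i.d. process.*

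In particular, the AIC penalty $d_k$ becomes consistent when $1.01\,k\log\log n$ is added to it. The uniform process, which defeats the Bayesian estimator in [5], is also the sole reason why the constant $1/2$ suggested by the chi-square approximation is too small.

The consistency theorem rests on a bound for the likelihood ratios of all orders at once.

**THE ENVELOPE THEOREM.** *For any stationary irreducible process of order $k_0$,*

$$\limsup_{n\to\infty}\ \max_{k_0<k<n}\frac{\log \mathrm{ML}_k-\log \mathrm{ML}_{k_0}}{B(n,k)}\le1\quad a.s.$$

*Unless the process is uniform i.i.d., this also holds with $d_k/2$ in place of $W(n,k)$ in* (1.1).

The closest earlier results concern penalties of product form.

1. Finesso [7] showed that $Cm^k\log\log n$ suffices when a bound on the order is known. The rate $\log\log n$ goes back to Hannan and Quinn [10].
2. Csiszár [4] showed that $cm^k\log n$ suffices for every $c>0$, with no bound on the order.
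3. Van Handel [15] showed that $Cm^k\log\log n$ suffices for large $C$ if the search is limited to $k\le\alpha\log n$, with $\alpha$ depending on the process. He left the larger orders open. Gassiat and van Handel [9] dispense with a cutoff for i.i.d. models.

The proofs in [4, 5, 15] use typicality of every $k$-block, which is available only for $k\le\alpha\log n$. The constant $c_m$ arises beyond this range, where $m^k$ is comparable to $n$. The function $\psi$ is known in that regime as the bias of the plug-in entropy estimator; see Paninski [13].

A penalty that depends on the sample can lie far below $B(n,k)$, and our last theorem covers such penalties. Let $N_n(w)$ be the number of occurrences of the word $w$ in $x_1^{n-1}$, and let $V_{n,k}$ be the number of $w\in A^k$ with $N_n(w)>0$. For $Q\in\mathscr M_{k_0}$, $k_0\ge1$, the evidence against lower orders is measured by

$$I_n=\min_P\sum_{w\in A^{k_0}}N_n(w)\sum_{a\in A}\Big(\sqrt{Q(a|w)}-\sqrt{P(a|w)}\Big)^2,$$

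where $P$ runs over the transition matrices that ignore the first letter of $w$. Put $I_n=\infty$ if $k_0=0$.

**THE UNIFORM CONSISTENCY THEOREM.** *Let $0<\varepsilon\le1$, $t>0$, $n_0\ge3$ and $\kappa=30+5\log(1/\varepsilon)$. Suppose that the penalty, which may depend on $x_1^n$, satisfies*

$$\mathrm{pen}(n,k)-\mathrm{pen}(n,k-1)\ge\kappa\,mV_{n,k}+(1+\varepsilon)(\ell_n+t),\qquad n\ge n_0,\ 1\le k<n.\tag{1.2}$$

*Then for every $k_0$ and every $Q\in\mathscr M_{k_0}$, with probability at least $1-2e^{-t}$ the following holds for all $n\ge n_0$ with $n>k_0$:*

$$\hat k_n\le k_0,\quad\text{with equality whenever}\quad I_n>4\big(\mathrm{pen}(n,k_0)-\mathrm{pen}(n,0)\big).$$

No irreducibility, stationarity or mixing is assumed. We note two consequences.

(i) BIC satisfies (1.2) with $\varepsilon=1$ and $t=\frac1{10}\log n_0$, once $n_0$ exceeds an absolute constant. For an irreducible process of order $k_0\ge1$, $I_n$ grows linearly. So the theorem is a finite-sample form of the main theorem of [5], with an error bound that does not depend on the alphabet, the order or the chain.

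(ii) The gain in sample size can be exponential. Consider the stationary binary chain of order $k_0\geq 2$ in which successive ones are separated by $k_0-1$ or $k_0$ zeros, with equal probabilities. Here $V_{n,k}\le k+1$ for $k\le k_0$, and $I_n$ is at least a constant times the number of completed runs of $k_0$ zeros. With equality in (1.2) and $\varepsilon,t$ fixed, $O(k_0^3)$ observations therefore identify the order. In contrast, for large $k_0$ a nonrandom penalty with $\rho_0>1$ cannot select $k_0$ while $n\le2^{k_0}$. In that range $B(n,k_0)$ is of order $n$, whereas $-\log\mathrm{ML}_0=O(nk_0^{-1}\log k_0)$.

Counting only observed contexts is familiar from context tree estimation [6], where each is charged a multiple of $\log n$. The mixing-free bounds of Garivier and Leonardi [8] and of [16] also carry a term of order $\log n$ per context or state. In (1.2) each context costs a constant, and $\log\log n$ is paid once per order.

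The rest of the paper is arranged as follows.

1. Section 2 derives the consistency theorem from the envelope theorem, and then the corollary.
2. Section 3 proves the envelope theorem. Blocks whose counts are neither large nor negligible are shown to be few, except for the uniform process, where they are treated by Poisson approximation.
3. Section 4 proves the inconsistency theorem.
4. Section 5, which is independent of the arguments in Sections 3 and 4, proves the uniform consistency theorem by a coding argument.

**2. Proof of the consistency theorem.** An irreducible process is absolutely continuous with respect to a stationary irreducible process of the same order ([5], Section 1), so we may assume stationarity. For $k<k_0$, $\log\mathrm{ML}_{k_0}-\log\mathrm{ML}_k$ exceeds a positive multiple of $n$, eventually almost surely ([5], Proposition A.1). Since the penalty is $o(n)$, these orders are excluded. The orders $k>k_0$ are excluded by the envelope theorem and the hypothesis $\rho_{k_0}>1$. □

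PROOF OF THE COROLLARY. From (1.1), for each $\varepsilon>0$ there is a $C_\varepsilon$ such that

$$W+\ell_n\le B\le\min\{(1+\varepsilon)W+C_\varepsilon\ell_n,\ C_\varepsilon W+(1+\varepsilon)\ell_n\}.\tag{2.1}$$

For fixed $k$, the ratio in the definition of $\rho_j$ therefore tends to $b(k-j)$. Since $W\le c_md_k$, for all $k\ge k^*>j$ the ratio is at least

$$\min\Big\{\frac{c(1-m^{j-k^*})}{(1+\varepsilon)c_m},\ \frac{b(k^*-j)}{C_\varepsilon}\Big\}.$$

Letting $k^*\to\infty$ and then $\varepsilon\to0$ gives $\rho_j\ge\min(b,c/c_m)$. If $\lambda$ maximizes $\psi$, the ratio tends to $c/c_m$ along $n=\lceil\lambda m^k\rceil$. Hence $\rho_j=\min(b,c/c_m)$, and the consistency and inconsistency theorems apply. For the last assertion, repeat the lower bound with $d_k/2$ in place of $W$ and use the second part of the envelope theorem. □

**3. Proof of the envelope theorem.** We first fix notation for the rest of the paper. Let $Q\in\mathscr M_{k_0}$ and $k_0\le k<n$. For $w\in A^k$, $Q(\cdot|w)$ is the transition law determined by the last $k_0$ letters of $w$. Let $N_n(w,a)$ count the occurrences of $wa$ in $x_1^n$, so that $N_n(w)=\sum_aN_n(w,a)$. Put

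$$L_{n,k}=\log\frac{\mathrm{ML}_k}{Q(x_{k+1}^n|x_1^k)}=\sum_{w\in A^k}\sum_{a\in A}N_n(w,a)\log\frac{N_n(w,a)}{N_n(w)Q(a|w)}.$$

Relative entropy is denoted by $D(\cdot\|\cdot)$, and $h(x,y)=x\log(x/y)-x+y\ge0$, with $h(0,y)=y$.

In this section and the next, $Q$ is stationary and irreducible. The letter $C$ denotes constants that may depend on $Q$ and on fixed parameters, but not on $n$, $k$ or $w$. The theorem follows from two propositions.

**PROPOSITION 1.** *Fix $0<\theta<1$, $\varepsilon>0$ and $K\ge1$. If $Q$ is not uniform i.i.d., then eventually almost surely*

$$\theta L_{n,k}\le\frac{m-1}2\min\Big(m^k,\frac n{\log n}\Big)\log\frac1{1-\theta}+\varepsilon m^k+(1+\varepsilon)\ell_n$$

*for all $k\ge k_0$ with $m^k\le Kn$. If $Q$ is uniform i.i.d., the same holds for $m^k\le n/\log^9n$.*

**PROPOSITION 2.** *If $Q$ is uniform i.i.d. and $K\ge1$, then eventually almost surely $|L_{n,k}-W(n,k)|\le n^{2/3}$ for all $k$ with $n/\log^9n\le m^k\le Kn$.*

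To deduce the theorem, fix $K$ and suppose first that $m^k\le Kn$. By Proposition A.1 of the Appendix, $W\ge m^k/C$ in this range. Also, for large $n$,

$$\tfrac12(m-1)\min(m^k,n/\log n)\le W.$$

Indeed, $\psi(\lambda)\ge(m-1)/2$ for $\lambda$ above some $\lambda_1$, and $n/\log n=o(m^k)$ when $n/m^k\le\lambda_1$. Write $B_\theta$ for the expression minimized in (1.1). The two propositions now show that, for each $\theta$, almost surely $L_{n,k}\le(1+o(1))B_\theta$ uniformly over the range.

Moving $\theta$ to the nearest point of $[\delta,1-\delta]$ multiplies the coefficients of $\ell_n$ and $W$ in $B_\theta$ by at most $1/(1-\delta)$. On that interval the coefficients are continuous and positive. So finitely many values of $\theta$ attain the minimum (1.1) to within any prescribed factor greater than $1$, for all $n$ and $k$. It follows that $L_{n,k}\le(1+o(1))B$. Finally,

$$\log\mathrm{ML}_k-\log\mathrm{ML}_{k_0}\le L_{n,k}-\log Q(x_1^k)\le L_{n,k}+Ck,$$

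and $k=o(B)$ uniformly, because $B\ge m^k/C+\ell_n$.

Now let $m^k>Kn$. The sequences with $Q(x_1^n)<m^{-n}n^{-2}$ have total probability at most $n^{-2}$. Hence, eventually almost surely,

$$\log\mathrm{ML}_k-\log\mathrm{ML}_{k_0}\le-\log Q(x_1^n)\le n\log m+2\log n.$$

By Proposition A.1, $B\ge W\ge e^{-1/K}n\log m$ in this range. Letting $K\to\infty$ proves the first assertion. For nonuniform $Q$, Proposition 2 is not needed, and the same argument works with $d_k/2$ in place of $W$. □

3.1. *Proof of Proposition* 1. We use a classical representation; see [3]. Fix $k\ge k_0$. For each $w\in A^k$ with $Q(w)>0$, list the letters that follow the successive occurrences of $w$. These lists are independent, and the list of $w$ is i.i.d. with law $Q(\cdot|w)$.

For an i.i.d. sequence with law $p$, let $\hat p_r$ be the empirical law of its first $r$ terms, and put $S(r)=rD(\hat p_r\|p)$, $S(0)=0$. Let $Z(r)$ be the vector with coordinates $r(\hat p_r(a)-p(a))/\sqrt{p(a)}$, for $p(a)>0$. Taylor's formula and a count of types give

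$$S(r)=\frac{|Z(r)|^2}{2r}+O\Big(\frac{|Z(r)|^3}{r^2}\Big),\qquad S(r)\le Cr,\qquad Ee^{S(r)}\le(r+1)^m.\tag{3.1}$$

With a subscript $w$ referring to the list of $w$, we have

$$L_{n,k}=\sum_wS_w(N_n(w)).\tag{3.2}$$

Let $\Gamma_\alpha$ denote a gamma variable with shape $\alpha$ and scale $1$, with $\Gamma_0=0$.

**LEMMA 1.** *Let $p$ have support of size $m'$, and let $M^+$ and $M^-$ be the maximum and minimum of $S(r)$ over $r_1\le r\le r_2$. As $r_1\to\infty$ and $r_2/r_1\to1$, both converge in law to $\Gamma_{(m'-1)/2}$, and $Ee^{\theta M^+}\to(1-\theta)^{-(m'-1)/2}$ for $0<\theta<1$.*

PROOF. By Kolmogorov's inequality, $\max_r|Z(r)-Z(r_1)|/\sqrt{r_1}\to0$ in probability. Convergence in law follows from (3.1) and the central limit theorem.

For uniform integrability we use Agrawal's inequality [1], which states that $Ee^{sS(r)}\le(1-s)^{-(m-1)}$ for $0\le s<1$. Take $\theta<\theta'<1$. Since $\hat p_r$ is a reversed martingale, $\exp(\frac12\theta'r_2D(\hat p_r\|p))$ is a reversed submartingale. Doob's $L^2$ inequality gives $Ee^{\theta'M^+}\le4(1-\theta'r_2/r_1)^{-(m-1)}$ once $\theta' r_2<r_1$, and this stays bounded. □

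**LEMMA 2.** *For $k\ge k_0$ and $w\in A^k$, $N_n(w)$ has mean $(n-k)Q(w)$ and variance at most $C(k+1)nQ(w)$.*

PROOF. The count is a sum of $n-k$ stationary indicators. At each lag $s\le k$ their covariance is at most $Q(w)$. At lag $s>k$ it vanishes if $k_0=0$, and otherwise equals

$$Q(w)^2\big(T^{s-k+k_0}(v,v')/Q(v')-1\big).$$

Here $T$ is the transition matrix of the $k_0$-blocks, and $v$ and $v'$ are the last and the first $k_0$ letters of $w$. For a finite irreducible chain, periodic or not, the partial sums of $\sum_s(T^s(v,v')-Q(v'))$ are bounded. □

The next lemma singles out the uniform process. Its proof is a conditioning argument of Littlewood–Offord type.

**LEMMA 3.** *If $Q$ is not uniform i.i.d., then for $k\ge1$ and any interval $J$ of length $|J|\ge1$, at most $C|J|m^k/\sqrt k$ words $w\in A^k$ have $\log Q(w)\in J$.*

PROOF. If some word has probability zero, the fraction of $A^k$ having positive probability decays exponentially, and we are done. Suppose then that all words have positive probability, and fix $v\in A^{k_0}$.

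There are words $y,y'$ of equal length with $Q(vyv)\ne Q(vy'v)$. Otherwise, since $Q(vyv)/Q(y)$ is bounded away from $0$ and $\infty$, every word of length $r$ would have probability at most $Cm^{-r}$. The entropy rate would then be $\log m$, and $Q$ would be uniform i.i.d.

Let $g$ be the length of $vyv$. Choose $w$ uniformly from $A^k$, and cut it into $\lfloor k/g\rfloor$ blocks of length $g$ and a remainder. Condition on which blocks belong to $\{vyv,vy'v\}$ and on all letters outside those blocks. Suppose there are $R$ such blocks. The number of them equal to $vyv$ is binomial$(R,1/2)$, and by the Markov property $\log Q(w)$ is an affine function of this number, with a fixed nonzero slope. So $\log Q(w)\in J$ has conditional probability at most $C|J|(R+1)^{-1/2}$. Since $R$ is binomial$(\lfloor k/g\rfloor,2m^{-g})$, we have $E(R+1)^{-1/2}\le C/\sqrt k$. □

PROOF OF PROPOSITION 1 COMPLETED. There are only finitely many laws $Q(\cdot|w)$. By Lemma 1 we can choose $0<\delta<1/4$ so that, for each of them and all large $\mu$,

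$$\log E\exp\Big(\theta\max_{|r-\mu|\le3\delta\mu}S(r)\Big)\le\frac{m-1}2\log\frac1{1-\theta}+\varepsilon.\tag{3.3}$$

Let $n_i=\lceil(1+\delta)^i\rceil$. Fix a large $i$, put $u=\log n_i$, and fix a $k$ that is in the stated range for some $n\in[n_i,n_{i+1}]$. Then $k=O(u)$.

For $w\in A^k$ of positive probability put $\mu_w=n_iQ(w)$. Call $w$ *rare* if $\mu_w\le u^{-4}$, *frequent* if $\mu_w\ge u^8$, and *moderate* otherwise. In the uniform case all words are frequent. Call a frequent word *irregular* if $|N_n(w)-\mu_w|>3\delta\mu_w$ for $n=n_i$ or $n=n_{i+1}$. Call a moderate word irregular if $N_{n_{i+1}}(w)>3u^8$. By Lemma 2 and Chebyshev's inequality, each word is irregular with probability at most $Cu^{-7}$.

By Markov's inequality and (3.1), each of the following fails with probability $O(u^{-3})$:

1. the counts $N_{n_{i+1}}(w)$ of the rare words sum to at most $m^k/u$;
2. at most $m^ku^{-4}$ words are irregular;
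3. $S_w(r)\le Cu$ for all $w$ and all $r\le n_{i+1}$, with a suitable $C$.

When all three hold, the rare and the irregular words contribute $O(m^k/u)$ to (3.2), for all $n\in[n_i,n_{i+1}]$.

Every other word contributes at most $M_w$. Here $M_w$ is the maximum of $S_w(r)$ over $|r-\mu_w|\le3\delta\mu_w$ if $w$ is frequent, and over $r\le3u^8$ if $w$ is moderate. The $M_w$ are independent.

For moderate $w$, (3.1) gives $\log Ee^{\theta M_w}\le C\log u$. Since $Q(w)\ge e^{-C(k+1)}$, moderate words exist only if $k\ge u/C$. By Lemma 3, their number is then at most $Cm^k(\log u)/\sqrt u$. The number $F$ of frequent words is at most $\min(m^k,n_i/u^8)$. With (3.3) we obtain, for large $i$,

$$\log E\exp\Big(\theta\sum_wM_w\Big)\le\frac{m-1}2F\log\frac1{1-\theta}+2\varepsilon m^k.$$

The probability that $\theta\sum_wM_w$ exceeds the right side by more than $\varepsilon m^k+(1+\varepsilon)\log u$ is at most $e^{-\varepsilon m^k}u^{-1-\varepsilon}$.

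Summed over $k$, all the exceptional probabilities come to $O(u^{-2}+u^{-1-\varepsilon})$, which is summable in $i$. The Borel–Cantelli lemma gives the proposition with $4\varepsilon$ in place of $\varepsilon$. □

3.2. *Proof of Proposition* 2. Put $\lambda=n/m^k$, so that $1/K\le\lambda\le\log^9n$. Then

$$L_{n,k}=\sum_{w,a}h(N_n(w,a),\lambda/m)-\sum_wh(N_n(w),\lambda).\tag{3.4}$$

If each count were Poisson, with mean equal to the second argument of $h$, the expectation of (3.4) would be $W(n,k)$.

We use the Chen–Stein bound ([2], Theorem 1). Suppose each indicator $\xi_i$ is independent of the family of those outside a neighborhood $\mathcal N_i\ni i$. Then $\sum\xi_i$ is within total variation distance

$$\sum_i\sum_{i'\in\mathcal N_i}E\xi_i\,E\xi_{i'}+\sum_i\sum_{i'\in\mathcal N_i\setminus\{i\}}E\xi_i\xi_{i'}$$

of the Poisson law with the same mean.

Apply this to the occurrences of a word $y$ of length $g\in\{k,k+1\}$, with $\mathcal N_i=\{i':|i-i'|<g\}$. For $i\ne i'$, the sum of $E\xi_i\xi_{i'}$ over all $y$ is the probability that the $g$-blocks at $i$ and $i'$ coincide. This equals $m^{-g}$, even when they overlap. Let $\tau_y$ be the distance of the count of $y$ from the Poisson law of mean $nm^{-g}$. Allowing $km^{-g}$ for the change of mean, we get

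$$\sum_y\tau_y\le4gnm^{-g}+k=O(\log^{10}n).$$

For $\lambda'\in\{\lambda,\lambda/m\}$ and $x\le n$ we have $h(x,\lambda')\le x\log(Kmn)+\lambda'$. By Lemma 2, each term of (3.4) therefore has $L^2$ norm at most $(\log n)^C$. Its Poisson counterpart has bounded $L^2$ norm, since $h(x,\lambda')\le(x-\lambda')^2/\lambda'$. Maximal coupling and two applications of the Cauchy–Schwarz inequality give

$$|EL_{n,k}-W(n,k)|\le(\log n)^C\sum_y\sqrt{\tau_y}\le\sqrt n\,(\log n)^{C'}.$$

Changing one letter of $x_1^n$ alters at most $k+1$ of its $(k+1)$-blocks, so it changes $L_{n,k}$ by $O(\log^2n)$. By the bounded differences inequality [12],

$$\mathrm{Prob}\big(|L_{n,k}-EL_{n,k}|>\tfrac12n^{2/3}\big)\le2\exp\big(-n^{1/3}/(C\log^4n)\big).$$

This is summable over $n$ and the $O(\log n)$ values of $k$. □

**4. Proof of the inconsistency theorem.** Two lower bounds are needed. The first shows that for small $k$ the boundary is nearly reached at some time in any long stretch.

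**PROPOSITION 3.** *Let $Q$ have order $j$ and positive transition probabilities, and let $\varepsilon>0$. Along any sequence of pairs $(T,k)$ with $T\to\infty$, $k>j$ and $m^k=O(\ell_T)$,*

$$\mathrm{Prob}\Big(\max_{\sqrt T\le n\le T}(L_{n,k}-L_{n,j})\ge(1-\varepsilon)B(T,k)\Big)\to1.$$

The second shows that for larger $k$ it is nearly reached at any prescribed time.

**PROPOSITION 4.** *Let $Q$ have positive transition probabilities, and let $\varepsilon>0$. Along any sequence of pairs $(n,k)$ with $k\to\infty$ and $\min_{w\in A^k}nQ(w)\ge\log^9n$,*

$$\mathrm{Prob}\big(L_{n,k}\ge(1-\varepsilon)W(n,k)\big)\to1.$$

To deduce the theorem, use $\rho_j<1$ to choose $\varepsilon>0$ and a sequence of pairs $(T,k)$, with $T\to\infty$ and $j<k<T$, along which

$$\mathrm{pen}(T,k)-\mathrm{pen}(T,j)<(1-2\varepsilon)B(T,k).\tag{4.1}$$

It suffices to find one process such that, with probability tending to $1$ along a subsequence, $k$ is strictly preferred to the true order at some time in $[\sqrt T,T]$. For $Q\in\mathscr M_j$ we have $\log\mathrm{ML}_k-\log\mathrm{ML}_j\ge L_{n,k}-L_{n,j}$. By Proposition A.1, $\min(m^k,T)/C\le W(T,k)\le d_k$. Fix $\gamma'\in(0,1)$ with $\gamma'>\gamma$. Passing to a subsequence, we may assume that one of three cases holds.

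*Case* 1: $W(T,k)/\ell_T$ is bounded. Then $m^k=O(\ell_T)$. Take any stationary $Q$ of order $j$ with positive transition probabilities. By monotonicity, the right side of (4.1) also bounds the penalty difference at every $n\in[\sqrt T,T]$. Proposition 3 gives the result.

In the other two cases $W(T,k)/\ell_T\to\infty$. Then $k\to\infty$, and $B\sim W$ by (2.1). Also, for a process of order $k_0$, Proposition 1 gives $L_{T,k_0}=O(\ell_T)=o(W)$ almost surely.

*Case* 2: $m^k\le T^{\gamma'}$. Choose $\sigma>1$ with $\sigma\gamma'<1$, and a stationary $Q$ of order $j$ whose transition probabilities are all at least $m^{-\sigma}$. Then $TQ(w)\ge T^{1-\sigma\gamma'}/C$ for $w\in A^k$. By Proposition 4 and (4.1), $k$ is preferred to $j$ at time $T$ with probability tending to $1$.

*Case* 3: $m^k>T^{\gamma'}$. Take $Q$ uniform i.i.d. Since $\mathrm{pen}(T,j)-\mathrm{pen}(T,0)=o(W)$, it is enough to show that

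$$\log\mathrm{ML}_k+T\log m\ge(1-\varepsilon)W(T,k)$$

with probability tending to $1$. The left side is at least $L_{T,k}$, so Propositions 4 and 2 cover $m^k\le KT$. If $m^k>KT$, let $k'$ be the largest integer with $m^{k'}\le KT$. Then $\mathrm{ML}_k\ge\mathrm{ML}_{k'}$ and

$$W(T,k')\ge e^{-m/K}T\log m\ge e^{-m/K}W(T,k).$$

Proposition 2, applied to $k'$ with $K$ large, completes the proof. □

PROOF OF PROPOSITION 3. By arguing along subsequences, we may assume that $W(T,k)/\ell_T\to\omega\in[0,\infty)$. Put $f(x)=x-\omega-\omega\log(x/\omega)$, with $f(x)=x$ if $\omega=0$. Then $f$ is strictly increasing on $[\omega,\infty)$, and $B(T,k)/\ell_T\to\xi$, where $\xi>\omega$ and $f(\xi)=1$. We may take $\varepsilon$ so small that $\xi'=(1-\varepsilon/2)\xi>\omega$.

The Kiefer process approximation of Komlós, Major and Tusnády [11] has the following consequence. The walk $Z_w$ can be coupled with a standard Brownian motion $\beta_w$, in the hyperplane orthogonal to $(\sqrt{Q(a|w)})_{a\in A}$, so that

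$$\max_{r\le T}|Z_w(r)-\beta_w(r)|\le C\log^2T$$

with probability at least $1-1/T$. We do this independently for all $w\in A^k$, and put $G_w(n)=\beta_w(nQ(w))/\sqrt{nQ(w)}$.

Let $R=\lceil\ell_T\rceil$, and consider the times $t_i=\lceil\sqrt T\rceil R^i\le T$, $i\geq 0$. There are $\exp((1-o(1))\ell_T)$ of them. Note that $Q(w)\ge\ell_T^{-C}$. By Lemma 2 and Gaussian tail bounds, the following hold with probability tending to $1$, for all $w$ and all $n=t_i$:

$$|N_n(w)-nQ(w)|\le n^{2/3},\qquad|Z_w(N_n(w))-\beta_w(nQ(w))|\le n^{0.35},\qquad|G_w(n)|\le\log T.$$

The count $N_n(v,a)$ of a word $v\in A^j$ differs by at most $k$ from the sum of $N_n(w,a)$ over the words $w$ ending in $v$. So (3.1) gives, uniformly over these times,

$$L_{n,k}-L_{n,j}=\frac12\sum_w|G_w(n)|^2-\frac12\sum_{v\in A^j}\Big|\sum_{w\text{ ending in }v}\sqrt{\frac{Q(w)}{Q(v)}}\,G_w(n)\Big|^2+o(1).$$

The words ending in $v$ share one hyperplane, and their weights $Q(w)/Q(v)$ sum to $1$. The second sum is therefore the squared norm of an orthogonal projection, of rank $d_j$, of the vector $(G_w(n))_w$. Hence

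$$L_{n,k}-L_{n,j}=|\beta(n)|^2/(2n)+o(1),$$

where $\beta$ is a standard Brownian motion of dimension $2\alpha=d_k-d_j$. Note that $\alpha/\ell_T\to\omega$.

A noncentral chi-square variable stochastically dominates a central one. So, given $\beta$ up to time $t_{i-1}$, the variable $|\beta(t_i)|^2/(2t_i)$ dominates $(1-1/R)\Gamma_\alpha$. Integrating the gamma density over $[\xi'\ell_T,\xi'\ell_T+1]$ and using Stirling's formula, we get

$$\mathrm{Prob}(\Gamma_\alpha\ge\xi'\ell_T)\ge\exp\big(-(f(\xi')+o(1))\ell_T\big).$$

Since $f(\xi')<1$, the product of this probability and the number of times $t_i$ tends to infinity. So with probability tending to $1$, some $t_i$ has $|\beta(t_i)|^2/(2t_i)\ge(1-1/R)\xi'\ell_T$. This proves the proposition. □

PROOF OF PROPOSITION 4. Here $n/m^k\to\infty$, so $W\sim d_k/2$ and $k=O(\log n)$. Let $M_w^-$ be the minimum of $S_w(r)$ over $|r-nQ(w)|\le nQ(w)/\log n$. By Lemma 2, the number $X$ of words whose count falls outside this range has expectation $o(m^k)$. For any $H>0$,

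$$L_{n,k}\ge\sum_w\min(M_w^-,H)-HX.$$

By Lemma 1, for a large fixed $H$ every summand eventually has mean at least $(1-\varepsilon/2)(m-1)/2$. The $m^k$ summands are independent and bounded, so Chebyshev's inequality finishes the proof. □

**5. Proof of the uniform consistency theorem.** Now $Q$ is an arbitrary member of $\mathscr M_{k_0}$. For $k\ge k_0$ put

$$\Lambda_{n,k}=\log\mathrm{ML}_k-\log Q(x_{k_0+1}^n|x_1^{k_0}).$$

This is an upper bound for both $L_{n,k}$ and $\log\mathrm{ML}_k-\log\mathrm{ML}_{k_0}$.

**PROPOSITION 5.** *For $k\ge k_0$ and $t>0$, with probability at least $1-e^{-t}$,*

$$\Lambda_{n,k}<(\kappa-3)mV_{n,k}+m(k-k_0)+(1+\varepsilon)(\ell_n+t)\quad\text{for all }n>\max(k,2).$$

To deduce the theorem, apply this to every $k\ge k_0$, with $t+k-k_0$ in place of $t$. The total exceptional probability is less than $2e^{-t}$. Outside the exceptional event, for $k>k_0$,

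$$\Lambda_{n,k}<(\kappa-3)mV_{n,k}+2m(k-k_0)+(1+\varepsilon)(\ell_n+t)\le\mathrm{pen}(n,k)-\mathrm{pen}(n,k_0).$$

The second inequality uses (1.2) for the last increment of the penalty, and the lower bound $2m$ for each of the others. Thus $\hat k_n\le k_0$.

Suppose $k_0\ge1$ and put $\Delta=\mathrm{pen}(n,k_0)-\mathrm{pen}(n,0)$. The case $k=k_0$ gives $L_{n,k_0}\le\Delta$. For $w\in A^{k_0}$ let $\hat p_w$ be the empirical transition law, and for $j<k_0$ let $\hat P$ be the maximum likelihood matrix of order $j$. Dropping the first $k_0-j$ transition factors of $\mathrm{ML}_j$ gives

$$\log\mathrm{ML}_{k_0}-\log\mathrm{ML}_j\ge\sum_wN_n(w)D(\hat p_w\|\hat P(\cdot|w)).$$

Apply $D(p\|q)\ge|\sqrt p-\sqrt q|^2$ to this sum and to $L_{n,k_0}$. If $I_n>4\Delta$, the triangle inequality shows that the sum is at least $(\sqrt{I_n}-\sqrt{L_{n,k_0}})^2>\Delta$. Since $\Delta\ge\mathrm{pen}(n,k_0)-\mathrm{pen}(n,j)$, the order $j$ is not selected. □

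5.1. *Proof of Proposition* 5. As in Section 2.2 of [5], we compare the maximum likelihood with a mixture. Our mixture is concentrated near $Q$ at all scales, in the manner of Robbins [14]. Specifying the scale of each count separately would cost $\log\log n$ per word. The main point is that conservation of flow nearly determines all the scales from one of them.

Fix $k$ and $x_1^k$. View $x_1^n$ as a walk on the vertex set $A^k$, where the edge $e=(w,a)$ leads from $w$ to the last $k$ letters of $wa$. We consider only walks with $Q(x_{k+1}^n|x_1^k)>0$. Abbreviate

$$N_e=N_n(w,a),\qquad N_w=N_n(w),\qquad Q_e=Q(a|w),\qquad h_e=h(N_e,N_wQ_e),$$

so that $\sum_eh_e=L_{n,k}$. Let $U=\{w:N_w>0\}$ and $V=|U|$, and let $z$ be the vertex from which the last step is taken.

The *scale* of $w\in U$ is $s_w=\lfloor\log_2N_w\rfloor$. The *profile* of the walk attaches a label $r_e$ to every edge leaving a visited vertex:

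$$r_e=*\ \text{ if }N_e=0,\qquad r_e=\Big\lfloor\log_2\frac{N_e}{N_wQ_e}\Big\rfloor\ \text{ otherwise}.$$

The profile determines $U$.

**LEMMA 4.** *The walks, of all lengths, with a given profile and a given value of $s_z$ have at most $\exp(3mV)$ different scale vectors $(s_w)_{w\in U}$.*

PROOF. First specify $z$, in one of $V\le2^{V-1}$ ways. For a used edge $e$ leaving $w$, put $b_e=2^{r_e}Q_e$. Then

$$b_e2^{s_w}\le N_e<4b_e2^{s_w}.\tag{5.1}$$

Add a vertex $o$ with $s_o=0$, and begin the walk with an edge from $o$ to $x_1^k$. Setting $b_e=1$ for this edge preserves (5.1).

We maintain a partition of $U\cup\{o\}$ into clusters, within each of which all differences of scales have been specified. Initially the clusters are the root $\{o,z\}$ and $V-1$ singletons. When $i$ nonroot clusters remain, let $G$ be a smallest one, with ties broken by a fixed rule. Then $|G|\le(V-1)/i$.

Let $F$ be the sum of $b_e2^{s_w}$ over the used edges $e=(w,a)$ that lead out of $G$. The walk exits $G$ at least once, because its last step is taken from $z\notin G$. By (5.1), the number of exits lies in $[F,4F)$. The number of entrances equals the number of exits or exceeds it by one, so it lies in $[F,8F)$.

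At most $g=m|G|+1$ edges enter $G$. Let $f$ be a most used one, and let $v\notin G$ be the vertex it leaves. By (5.1),

$$F/(4g)<b_f2^{s_v}<8F.$$

For a fixed $w\in G$, the ratio $F/2^{s_w}$ is already known. So once $f$ is specified, $s_v-s_w$ has at most $6+\log_2g$ possible values. Specify both, in one of at most $g(6+\log_2g)\le6m^2|G|^2$ ways, and merge $G$ with the cluster of $v$.

After $V-1$ steps only the root remains, and all scales are known. The number of outcomes is at most

$$2^{V-1}\prod_{i=1}^{V-1}6m^2\Big(\frac{V-1}i\Big)^2\le(12\mathrm e^2m^2)^{V-1}\le\exp(3mV).\qquad\square$$

**LEMMA 5.** *Given $x_1^k$ and $0<\eta\le1/5$, there are countably many transition matrices $P_\sigma$ of order $k$, with weights $\pi_\sigma$ of sum at most $1$, such that every walk with $n>\max(k,2)$ has a $\sigma$ for which*

$$\log\big(\pi_\sigma P_\sigma(x_{k+1}^n|x_1^k)\big)\ge\log\mathrm{ML}_k-2\eta L_{n,k}-(1+\eta)\ell_n-\big(12+\tfrac52\log\tfrac1\eta\big)mV.$$

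PROOF. Put $\nu(*)=1/2$ and $\nu(r)=(\eta/8)2^{-\eta|r|}$ for integers $r$. The total mass of $\nu$ is at most $1$, and

$$-\log\nu(r)\le\log(12/\eta)+\eta h_e\quad\text{if }r=*\text{ or }|r|\log2\le h_e+2.\tag{5.2}$$

The index $\sigma$ is a description of the walk in four parts. Each part receives a weight, and these weights sum to at most $1$ when the earlier parts are given. We take $\pi_\sigma$ to be the product of the four weights. The *cost* of a part is minus the logarithm of its weight.

(a) *The profile* has weight $\prod\nu(r_e)$. To see that these weights sum to at most $1$, enlarge $\nu$ to a probability and label all edges independently. Explore from $x_1^k$ along the edges not labeled $*$. Each profile is the outcome of this exploration with probability at least its weight.

For a used edge, with $x=N_e/(N_wQ_e)$, we have $h_e\ge\log x-1+1/x\ge|\log x|-1$. So (5.2) applies to $r_e$. The cost is at most $mV\log(12/\eta)+\eta L_{n,k}+m\log2$, where the last term allows for a terminal vertex outside $U$.

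(b) *The value of $s_z$* has weight $(\eta/2)(s_z+1)^{-1-\eta}$. Since $s_z+1\le\mathrm e\log n$, the cost is at most $\log(2/\eta)+(1+\eta)(\ell_n+1)$.

(c) *The scale vector* has weight $\exp(-3mV)$, as Lemma 4 permits.

(d) *The rounded frequencies.* For $w\in U$ put $T_w=2^{s_w+1}\in(N_w,2N_w]$. For $e=(w,a)$ put

$$q_e=\Big\lceil\sqrt{T_wN_e/N_w}\Big\rceil,\qquad y_e=q_e-\Big\lceil\sqrt{T_wQ_e}\Big\rceil.$$

The vector $(y_e)$ has weight $\prod\nu(y_e)$. Since $h(x,y)\ge(\sqrt x-\sqrt y)^2$, we have $|y_e|\le1+\sqrt{2h_e}\le h_e+2$. By (5.2), the cost is at most $mV\log(12/\eta)+\eta L_{n,k}$.

The description determines the $q_e$. Let $P_\sigma(a|w)$ be proportional to $q_{(w,a)}^2$ for $w\in U$, and uniform for other $w$. Since $h(x,y)\le2(\sqrt y-\sqrt x)^2$ for $y\ge x$, the empirical transition law $\hat p_w$ satisfies

$$N_wD(\hat p_w\|P_\sigma(\cdot|w))\le T_wD(\hat p_w\|P_\sigma(\cdot|w))\le\sum_ah\big(T_w\hat p_w(a),q_{(w,a)}^2\big)\le2m.$$

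Thus $\log P_\sigma(x_{k+1}^n|x_1^k)\ge\log\mathrm{ML}_k-2mV$. Adding the four costs to this loss, and using $mV\ge2$, gives the lemma. □

PROOF OF PROPOSITION 5 COMPLETED. Under $Q$, the sequence

$$\frac{m^{-(k-k_0)}\sum_\sigma\pi_\sigma P_\sigma(x_{k+1}^n|x_1^k)}{Q(x_{k_0+1}^n|x_1^{k_0})},\qquad n\ge k,$$

is a nonnegative supermartingale with mean at most $1$. By Ville's maximal inequality, it stays below $e^t$ with probability at least $1-e^{-t}$. On that event, Lemma 5 and $L_{n,k}\le\Lambda_{n,k}$ give

$$(1-2\eta)\Lambda_{n,k}<t+(1+\eta)\ell_n+\big(12+\tfrac52\log\tfrac1\eta\big)mV_{n,k}+(k-k_0)\log m.$$

Take $\eta=\varepsilon/5$. Then $(1+\eta)/(1-2\eta)\le1+\varepsilon$ and $1/(1-2\eta)\le5/3$. Also $\frac53\big(12+\frac52\log(5/\varepsilon)\big)\le\kappa-3$ and $\frac53\log m\le m$. The proposition follows. □

## APPENDIX

Here we collect the properties of $\psi$ used above.

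**PROPOSITION A.1.** *The function $\psi$ is continuous on $(0,\infty)$ and satisfies*

$$e^{-\lambda}\lambda\log m\le\psi(\lambda)\le\lambda\log m,\qquad\psi(\lambda)<m-1,$$

$$\psi(\lambda)=\frac{m-1}2+\frac{m^2-1}{12\lambda}+O(\lambda^{-3/2})\quad\text{as }\lambda\to\infty.$$

*Consequently $\psi(\lambda)\ge\min(1,\lambda)/C$, the maximum of $\psi$ is attained, and $1/2<c_m<1$.*

PROOF. Continuity follows from the locally uniform convergence of the series defining $\varphi$. Draw a Poisson$(\lambda)$ number $Y$ of letters from the uniform law $p$ on $A$. The letter counts are Poisson$(\lambda/m)$, so $\psi(\lambda)=E[YD(\hat p_Y\|p)]$. The divergence lies between $0$ and $\log m$, and equals $\log m$ when $Y=1$. This gives the first pair of bounds.

Relative entropy is at most $\log(1+\chi^2)$, and the chi-square divergence of $\hat p_r$ from $p$ has mean $(m-1)/r$. By Jensen's inequality, for $r\ge1$,

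$$E[rD(\hat p_r\|p)]\le r\log\big(1+(m-1)/r\big)<m-1.$$

Finally, $\varphi(\lambda)=\lambda E[(1+X)\log(1+X)-X]$ with $X=Y/\lambda-1$. Uniformly for $x\ge-1$,

$$(1+x)\log(1+x)-x=x^2/2-x^3/6+x^4/12+O(|x|^5).$$

The central moments of $Y$ of orders $2$, $3$ and $4$ are $\lambda$, $\lambda$ and $3\lambda^2+\lambda$, and $E|Y-\lambda|^5=O(\lambda^{5/2})$. Hence $\varphi(\lambda)=\frac12+\frac1{12\lambda}+O(\lambda^{-3/2})$, which gives the expansion of $\psi$. □
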